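# Overfitted Drift Detectors Are Nearly Efficient: A Sharp Bound of √3/2 for Training Error Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept drift can be detected by training a classifier to separate two windows of a stream and monitoring its training loss. Dries and Rückert proposed three such tests, based on the zero-one, sigmoid and stepwise linear losses. We ask how much power the worst choice of loss or classifier can cost. For a mean shift in Gaussian data, with the dimension growing more slowly than the window length, the cost is small. Every bounded, monotone, nonconstant loss with the symmetry shared by those three gives a test whose asymptotic efficiency, relative to the best rotation invariant test, is at least √3/2 ≈ 0.866. The constant is sharp. It also holds for a broad family of smooth nonlinear classifiers. The known efficiency of held-out accuracy is 1/√π ≈ 0.564. The proof expands the training loss in a basis indexed by trees and shows that the coefficients form a positive semidefinite matrix.

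## 1 Introduction

An adaptive drift detector chooses its test statistic after seeing the data. In the error rate tests of Dries and Rückert [6], the examples are labeled by their window, a linear classifier is fitted, and its loss is measured on the same examples. With $m$ features and $n$ examples per window, overfitting shifts this statistic by an amount of order $\sqrt{m/n}$. The authors bound the shift by uniform convergence, find the bounds too loose to use, and instead compare the statistic with its own fluctuations along the stream. They try three losses and obtain different results.

This raises a question. Once the statistic is calibrated against its true null distribution, how inefficient can a training error test be? One might expect that there is no general guarantee. The objective is nonconvex, the fitted classifier mostly describes noise, and the loss may be badly matched to the drift.

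We show that there is a guarantee for Gaussian mean shifts when $1\ll m\ll n$. If the best rotation invariant test of level $\alpha$ has limiting power $\Phi(\Phi^{-1}(\alpha)+\theta)$, then the test based on the minimal training loss has limiting power at least
$$\Phi\Big(\Phi^{-1}(\alpha)+\tfrac{\sqrt3}{2}\,\theta\Big).$$
Since $\theta$ is proportional to $n$, it needs at most 15.5% more examples than the best test.

The proof does not solve the training problem, and for this reason it extends to nonlinear classifiers. We show that the statistic behaves like a function of independent Gaussian variables, one for each tree. The single edge corresponds to the optimal test statistic. Convexity of the supremum forces the partial derivatives to form a positive semidefinite matrix, and symmetry of the loss removes all trees with a vertex of degree two. Counting leaves then shows that the gradient lies within 30° of the optimal direction.

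Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them to specific tests, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

The closest result is due to Kim, Ramdas, Singh and Wasserman [11]. They analyze the held-out accuracy of Fisher's discriminant, with $m/n$ tending to a constant, and obtain efficiency $1/\sqrt\pi$ for balanced samples. They also prove that Hotelling's test is asymptotically minimax for $m=o(n)$. We use their notion of efficiency. Tests based on training accuracy have been compared with other tests in simulations [10, 13]. We know of no earlier efficiency bound that holds across losses or classifier families. In spirit, ours resembles the Hodges–Lehmann bound of 0.864 for the Wilcoxon test [7], where the worst case is taken over distributions.

The minimal training loss on noise is closely related to the ground state energy of a spin glass [1]. Chen and Sen [5] give a formula for this energy in spherical models, and a central limit theorem for even models with an external field. Theorem 3.3 contains an analogue of that limit theorem for odd empirical objectives. We use their formula for linear classifiers, but not in the general inequality.

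Expansions in graphs, and the dominance of trees in high dimension, appear in [8, 9, 12]. Matrices obtained by joining graphs along open edges are studied by Szegedy [14]. Our contribution is to prove that such a matrix is positive semidefinite for a training loss, and to deduce a sharp bound on power.

## 3 Training Error Tests

Let $\overline x_1,\dots,\overline x_n$ be the older window and $\underline x_1,\dots,\underline x_n$ the newer one, both in $\mathbb R^m$. Put $N=2n$, and let $z_1,\dots,z_N$ list the vectors $\underline x_i$ and $-\overline x_i$.

Call a loss $l:\mathbb R\to[0,1]$ *symmetric* if $l(-x)=1-l(x)$. Then $f(x)=1-2l(w^Tx)$ is odd. The difference between the average losses of the two windows, which is the quantity bounded in [6], equals $N^{-1}\sum_i f(z_i)$. Maximizing it is the same as minimizing the training loss. For a class $\mathcal F$ of odd functions we therefore study
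$$T=\frac1{\sqrt N}\sup_{f\in\mathcal F}\sum_{i=1}^N f(z_i).$$

The examples are independent, with $\overline x_i\sim\mathcal N(-\mu,I)$ and $\underline x_i\sim\mathcal N(\mu,I)$. The null hypothesis is $\mu=0$. All limits are taken with
$$m\to\infty,\qquad n/m\to\infty,\qquad N|\mu|^2/\sqrt{2m}\to\theta\in[0,\infty).$$
The best rotation invariant test rejects for large $|\sum z_i|$ and has limiting power $\Phi(\Phi^{-1}(\alpha)+\theta)$. Our test rejects when $T>t_\alpha$, where $t_\alpha$ is the null $(1-\alpha)$-quantile and $0<\alpha<1$.

### 3.1 A Bound for General Classifiers

Fix an integer $k$ and a set $\mathcal L$ of odd functions $\mathbb R^k\to[-1,1]$. Let
$$\mathcal F=\{x\mapsto\phi(W^Tx):\ \phi\in\mathcal L,\ W\in\mathbb R^{m\times k},\ W^TW=I\}.$$
We call $\mathcal F$ *admissible* if there is a constant $A$ with the following property. For all $m\ge k$, all $0<\delta<1$ and every probability measure $\nu$ with $\int xx^Td\nu\preceq4I$, the class has a $\delta$-net in $L^2(\nu)$ of size at most $(A/\delta)^{Am}$.

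This holds when the pseudo-dimension is $O(m)$ [15], and when $\mathcal L$ is a finite set of Lipschitz functions. We assume the usual measurability of suprema and approximate maximizers.

**Theorem 3.1** *For every admissible class and every $\varepsilon>0$,*
$$\liminf\ \mathbf{Pr}_\mu[T>t_\alpha-\varepsilon]\ \ge\ \Phi\Big(\Phi^{-1}(\alpha)+\tfrac{\sqrt3}2\theta\Big).\tag{1}$$

The slack $\varepsilon$ matters only if a limit law of the centered statistic has an atom. The next theorem excludes this and so bounds the actual power. We write $\|f\|$ for the $L^2$ norm under $\mathcal N(0,I)$, and $f_1=\mathbf E[f(x)x]$.

**Theorem 3.2** *Inequality (1) holds with $\varepsilon=0$ in each of the following cases.*

*(i) $\mathcal F=\{1-2l(w^Tx):|w|=1\}$, where $l$ is symmetric, nonincreasing and not constant.*

*(ii) $\mathcal F$ is admissible and contains a function of positive norm, and there are constants $\gamma,A>0$ such that*
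$$|f_1|\ge\gamma\|f\|,\qquad \|f\circ R+f\circ R^{-1}-2f\|\le A\vartheta^{3/2}$$
*for every $f\in\mathcal F$ and every rotation $R$ of a two-dimensional plane by an angle $\vartheta\in(0,1)$.*

### 3.2 Exact Power and Sharpness

For a single loss the power has an exact limit. In case (i), put $\phi=1-2l$ and $\phi_p=\mathbf E[\phi(x)H_p(x)]$, where $H_p$ is the monic Hermite polynomial and $x$ is standard normal. Let $\xi(t)=\sum_p\phi_p^2t^p/p!$.

**Theorem 3.3** *In case (i), let $L>0$ be the constant defined in (10), and let $q$ be the least nonnegative solution of $q=L^2\xi'(q)$. Set*
$$\sigma^2=\xi(q)-\frac{q^2}{2L^2},\qquad \eta=\frac{L\phi_1^2}{\sqrt2\,\sigma}.$$
*Then $\mathbf{Var}_0T\to\sigma^2$, and under $\mathbf{Pr}_\mu$ the variable $(T-\mathbf E_0T)/\sigma$ converges in law to $\mathcal N(\eta\theta,1)$. The infimum of $\eta$ over all losses in (i) is exactly $\sqrt3/2$.*

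## 4 Applications

**The three losses.** Case (i) covers the zero-one loss, and the sigmoid and stepwise linear losses of every fixed steepness. (The value of the zero-one loss at 0 almost surely does not affect $T$.) Case (ii) covers the latter two losses on a Euclidean ball $|w|\le r$. Their second differences have norms $O(\vartheta^2)$ and $O(\vartheta^{3/2})$, respectively. The zero-one statistic is invariant under invertible linear maps, so its guarantee holds for any unknown nonsingular common covariance, with $|\mu|$ read as the Mahalanobis norm.

**Nonlinear classifiers.** Case (ii) covers every odd link $\phi:\mathbb R^k\to[-1,1]$ with two bounded derivatives and $\mathbf E\nabla\phi\ne0$. An example is the network $\tanh(\sum_j\tanh(w_j^Tx))$ with orthonormal hidden weights. For discontinuous classifiers with several hidden units we prove only Theorem 3.1, with its slack.

**Calibration.** By Theorem 3.3, signaling drift a fixed number of null standard deviations above the null mean is asymptotically valid at any given position. Such a test detects shifts of order $m^{1/4}/\sqrt n$, well below the uniform convergence scale $\sqrt{m/n}$. The three theorems also hold when the older window has mean $0$ and the newer one has mean $2\mu$; see Section 6.4.

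## 5 Conclusion

In the Gaussian shift model, no symmetric monotone loss makes the training error test less than $\sqrt3/2$ efficient. The same bound holds for nonlinear classifiers whose optimal training loss we cannot compute.

Our results concern the global optimum over a rotation invariant class without intercepts. They do not cover the $\ell_1$ constraint in [6], or the use of an SVM in place of exact minimization in its experiments. The regime in which $m$ is proportional to $n$ also remains open.

## 6 Appendix: Proofs

Expectations are under the null hypothesis unless stated otherwise. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. We freely use the Efron–Stein inequality, Dudley's bound and Gaussian isoperimetry [2], Gaussian hypercontractivity [8], and Le Cam's third lemma [15]. We also need the following two results.

**Theorem 6.1 (Sudakov–Fernique, see [3])** *If two Gaussian processes have the same means and $\mathbf E(Y_s-Y_t)^2\le\mathbf E(X_s-X_t)^2$ for all $s,t$, then $\mathbf E\sup Y\le\mathbf E\sup X$.*

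**Theorem 6.2 (Chen and Sen [5], Theorem 1 and Proposition 1)** *Let $Y$ be a centered Gaussian process on the unit sphere of $\mathbb R^m$ with covariance $\xi_0(w^Tw')$, where $\xi_0(t)=\sum_{p=2}^P\gamma_p^2t^p$. Then*
$$\mathbf E\sup_w\big[m^{-1/2}Y(w)+\rho w_1\big]\to\min_\varphi\frac12\Big[\rho^2\varphi(0)+\int_0^1\Big(\xi_0''\varphi+\frac1\varphi\Big)\Big],$$
*where $\varphi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$. If $\xi_0'(1)+\rho^2\ge\xi_0''(1)$, the minimizer is the constant $(\xi_0'(1)+\rho^2)^{-1/2}$.*

Let $X$ be the centered Gaussian process on $L^2(\mathcal N(0,I))$ with $\mathbf E X(f)X(g)=\mathbf E[fg]$. Suppose a set $\mathcal H$ of functions has nets of size $(C/r)^{Cm}$ at all scales $r<1$, and its members have norm at most $\delta\le1/2$. Dudley's bound gives
$$\mathbf E\sup_{g\in\mathcal H}|X(g)|\le C'\delta\sqrt{m\ln(1/\delta)}.\tag2$$

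If $h/m\to\infty$, the second moment matrix of $h$ examples is at most $4I$ with probability $1-e^{-\Omega(h)}$. Symmetrization and Dudley's bound then give $\mathbf E\sup_f|\sum_{i\le h}f(z_i)|=O(\sqrt{hm})$. Applied to the functions $(f-g)^2$, they show that empirical and true distances on $\mathcal F$ differ uniformly by $o_P(1)$. A further application gives
$$\mathbf E\sup_{\|f-g\|\le\delta}\Big|\sum_{i\le h}(f-g)(z_i)\Big|\le\Big(C\delta\sqrt{\ln(1/\delta)}+o(1)\Big)\sqrt{hm}.\tag3$$

**Lemma 6.1** *Let $V:\mathbb R^m\to\mathbb R^m$ satisfy $\mathbf E e^{a^TV(z)}\le e^{C|a|^2}$ for all $a$, and put $\Pi f=\mathbf E[fV]^TV$. Fix $t$ and let $h/m\to\infty$. Uniformly over such $V$ and all bounded $S:\mathcal F\to\mathbb R$,*
$$\mathbf E\sup_f\Big[S(f)+\sum_{i\le h}(f-t\Pi f)(z_i)\Big]=\mathbf E\sup_f\big[S(f)+\sqrt h\,X(f-t\Pi f)\big]+o(\sqrt{hm}).$$

*Proof.* In the random terms, replace $f$ by its nearest point in a $\delta$-net. By (2), (3) and the bounded covariance of $V$, the cost on either side has the form of the right side of (3). We are left with a maximum over $e^{O_\delta(m)}$ centered, uniformly subgaussian functions, with offsets.

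Now use Lindeberg's method as in [4]. Replace the maximum by $F(x)=\beta^{-1}\ln\sum_ge^{\beta x_g}$, where $\beta\le1$, at a cost of $O_\delta(m/\beta)$. Write $\langle\cdot\rangle_x$ for the average with weights proportional to $e^{\beta x_g}$. For $0\le s\le1$,
$$\big|\partial_s^3F(x+sv)\big|\le8\beta^2\langle|v_g|^3\rangle_{x+sv}\le C\beta^2\langle e^{3|v_g|}\rangle_x.$$
The summand $v$ being replaced is independent of the remaining sum $x$. So replacing all $h$ summands by Gaussian vectors costs $O(h\beta^2)$. With $\beta=(m/h)^{1/3}$ both errors are $o(\sqrt{hm})$. Finally let $\delta\to0$. ∎

### 6.1 Diagrams

Let $H_p(z)$ be the Hermite tensor of order $p$. Different orders are orthogonal, and $\mathbf E[H_p\otimes H_p]$ is the sum of the identity tensors given by the $p!$ bijections between the two sets of indices. Put $f_p=\mathbf E[f(z)H_p(z)]$, so that $|f_p|\le\sqrt{p!}$ on $\mathcal F$.

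A *diagram* $G$ is a finite multigraph without isolated vertices, with loops allowed. Let $v(G)$ and $e(G)$ count its vertices and edges. Let $\operatorname{aut}G$ count its automorphisms, viewed as permutations of half-edges.

Place $H_{\deg v}(z_{i_v})$ at each vertex $v$ and contract along the edges. Multiply by $m^{-1/2}$ for each edge and by $N^{-1/2}$ for each vertex. Summing over distinct indices $i_v$ defines $U_G$. For the single edge $\mathsf e$,
$$U_{\mathsf e}=\frac1{N\sqrt m}\sum_{i\ne j}z_i^Tz_j.$$

If some edges have open ends, the same recipe defines a tensor. Let $B_{G,v}$ be the tensor obtained by deleting the vertex $v$ and leaving its half-edges open. For a rooted tree $a$, attach an open edge to the root and call the resulting vector $B_a$. These tensors use $z_1,\dots,z_{N-1}$ unless stated otherwise. The one-vertex rooted tree $\bullet$ gives $B_\bullet=(Nm)^{-1/2}\sum_{i<N}z_i$.

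For connected $G$, let $\zeta_G\sim\mathcal N(0,\operatorname{aut}G)$ be independent. For other $G$, let $\zeta_G$ be the Wick product over the components. Set $U_\emptyset=\zeta_\emptyset=1$. The $\zeta_G$ are orthogonal, and $\mathbf E\zeta_G^2=\operatorname{aut}G$.

**Lemma 6.2** *All the variables and tensors above have bounded moments of every order. Moreover:*

*(a) The joint moments of the $U_G$ converge to those of the $\zeta_G$.*

*(b) The tensor of the disjoint union of a diagram $F$ and rooted trees $a_1,\dots,a_p$ differs from $U_F\,B_{a_1}\otimes\dots\otimes B_{a_p}$ by $o(1)$ in $L^2$, when all are computed from the same examples.*

*(c) Suppose a half-edge at $v$ lies on a cycle of $G$, possibly a loop or a double edge. Write $B=B_{G,v}$ as a matrix with this half-edge as row index. Then $\mathbf E\operatorname{tr}(BB^T)^2\to0$.*

*Proof.* Each assertion concerns expectations of products of factors whose open ends are joined in pairs, always between different factors. Expand the sums over examples. A term vanishes if some example occurs only once.

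Suppose every example occurs exactly twice. The vertices are then paired between different factors, and the expectation is a sum over bijections between the half-edges of paired vertices. Together with the joins of open ends, these bijections form a perfect matching $\pi$ of all half-edges. It never matches two half-edges of the same factor. The edges and $\pi$ form alternating cycles. A cycle with $j$ edges contributes $m^{1-j/2}$, and $j\ge2$.

In particular, a single summand of any factor, without its power of $N$, has $L^2$ norm $O(1)$. By hypercontractivity all its moments are bounded. Hence the terms in which some example occurs three or more times contribute $O(N^{-1/2})$ in total. The limit of the expectation is therefore the number of matchings $\pi$ that map edges onto edges. This also proves the moment bounds.

In (a), such a matching pairs connected components of different factors by isomorphisms. This is the moment formula for Wick products.

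In (b), expand the squared distance into three inner products. In each of them, the joins force every rooted tree to be matched with its counterpart, and so the two copies of $F$ are matched with each other. The three limits agree.

In (c), such a matching sends both ends of an edge into the same factor. It does the same for all half-edges at any vertex other than $v$. Following the cycle, it must send the row half-edge and one column half-edge into the same factor. But the trace joins these to different factors, so no such matching exists. ∎

By (a), the $U_G$ with $G$ connected converge jointly in law. Also by (a), every other $U_G$ is within $o(1)$ in $L^2$ of the corresponding Wick polynomial in them.

### 6.2 The Statistic Is a Function of Trees

Let $M_j=\sup_f\sum_{i\le j}f(z_i)$ and $\psi=M_N-M_{N-1}$, so that $|\psi|\le1$. Choose $\hat f$, depending on $z_1,\dots,z_{N-1}$, that attains $M_{N-1}$ up to $1/N$. Then $\psi\ge\hat f(z_N)-1/N$ and $\mathbf E\hat f(z_N)=0$. Averaging over the omitted example gives $\mathbf EM_{N-1}\ge(1-1/N)\mathbf EM_N$, so $\mathbf E\psi=O(\sqrt{m/N})$. It follows that
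$$\mathbf E\big(\psi-\hat f(z_N)\big)^2\to0.\tag4$$

Let $v$ be a vertex of $G$ of degree $p$. Exchangeability, the fact that $H_p$ is centered, and (4) give
$$\mathbf E[TU_G]=\mathbf E\big[\psi\,\langle H_p(z_N),B_{G,v}\rangle\big]=\mathbf E\langle\hat f_p,B_{G,v}\rangle+o(1).\tag5$$

It suffices to prove the theorems along a subsequence of any given subsequence. We may thus assume that all limits $c_G=\lim\mathbf E[TU_G]$, $G\neq\emptyset$, exist.

If $G$ has a vertex of degree two, then $c_G=0$, because $\hat f$ is odd. If $G$ has a cycle, choose $v$ on it. As a matrix with one row index, $\hat f_p$ has rank at most $k$. Hence $|\langle\hat f_p,B_{G,v}\rangle|\le\sqrt{k\,p!}\,\|B_{G,v}\|_{\rm op}$, and Lemma 6.2(c) again gives $c_G=0$.

We next show that the $c_G$ determine the limit law. Let $T^{(j)}$ be the part of the Hermite expansion of $T$ that involves exactly $j$ examples. Then
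$$\sum_jj\,\mathbf E(T^{(j)})^2=N\,\mathbf E\,\mathbf{Var}(T\mid z_1,\dots,z_{N-1})\le\mathbf E\psi^2\le1.$$
So the terms that involve more than $P$ examples have total variance at most $1/P$.

The terms of degree above $P$ in some example have total variance at most that of the part of $\psi$ of degree above $P$ in $z_N$. Admissibility at $m=k$ makes $\mathcal L$ totally bounded in $L^2$, so the Hermite tails are uniformly small on $\mathcal F$. By (4), the limit superior of this variance tends to zero as $P\to\infty$.

The remaining terms are invariant under orthogonal maps and permutations of the examples. Orthogonally invariant tensors are spanned by pairings of their indices [16]. Hence these terms form a linear combination of finitely many $U_G$, whose Gram matrix tends to $\operatorname{diag}(\operatorname{aut}G)$. We conclude that
$$(T-\mathbf ET,\ U_{\mathsf e})\Rightarrow(\Psi,\zeta_{\mathsf e}),\qquad\Psi=\sum_{F\ne\emptyset}\frac{c_F\,\zeta_F}{\operatorname{aut}F},\qquad\sum_{F\ne\emptyset}\frac{v(F)\,c_F^2}{\operatorname{aut}F}\le1,\tag6$$
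where $F$ ranges over forests. Also $\mathbf{Var}\,T\to\mathbf E\Psi^2$.

Regard $\Psi$ as a function of the standard normal variables $\omega_\tau=\zeta_\tau/\sqrt{\operatorname{aut}\tau}$, indexed by trees. By (6) it has a square integrable gradient. Termwise differentiation gives
$$\frac{\partial\Psi}{\partial\omega_\tau}=\frac{C_\tau}{\sqrt{\operatorname{aut}\tau}},\qquad C_\tau=\sum_F\frac{c_{\tau\sqcup F}\,\zeta_F}{\operatorname{aut}F},\qquad\mathbf E\sum_\tau\frac{v(\tau)\,C_\tau^2}{\operatorname{aut}\tau}\le1,\tag7$$
where $F$ may now be empty.

### 6.3 Positivity

For rooted trees $a,b$, let $a*b$ be the tree obtained by joining their roots with an edge.

**Lemma 6.3** *Almost surely, the matrix $(C_{a*b})_{a,b}$ is positive semidefinite.*

*Proof.* Polynomials are dense in Gaussian $L^4$, so their squares are dense among the nonnegative functions in $L^2$. It therefore suffices to show that
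$$\mathbf E\Big[\Theta\sum_{a,b}\lambda_a\lambda_bC_{a*b}\Big]=\sum_{a,b,F}\lambda_a\lambda_b\kappa_F\,c_{(a*b)\sqcup F}\ \ge0\tag8$$
for finitely many rational numbers $\lambda_a$ and a nonnegative polynomial $\Theta=\sum_F\kappa_F\zeta_F$.

*Step 1: a finite sample version.* Fix $0<s<1$. Let $I$ contain the first $\lfloor sN\rfloor$ indices and $J$ the remaining $h+1$. In this proof, compute all $U_F$ and $B_a$ from the examples in $I$, with $|I|$ in place of $N$ in the normalization. Let $\hat\Theta\ge0$ be the polynomial $\Theta$ evaluated at the $U_\tau$.

If the root of $a$ has subtrees $a_1,\dots,a_j$, put $u_a(z)=\langle H_j(z),B_{a_1}\otimes\dots\otimes B_{a_j}\rangle$. Define
$$u=\sum_a\lambda_au_a,\qquad V_0(z)=z\,u(z)-\nabla u(z).$$
By the Hermite recursion, $zu_a-\nabla u_a$ is $H_{j+1}(z)$ contracted with $B_{a_1},\dots,B_{a_j}$.

For a kernel $g(z,z')$ that depends on the examples in $I$ and is centered in each argument, put
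$$Q(g)=\frac N{\sqrt m}\,\mathbf E[T\,g(z_{N-1},z_N)].$$
Averaging over pairs in $J$ and using $\mathbf{Var}\,T\le1$ gives $|Q(g)|\le C_s(\mathbf Eg^2/m)^{1/2}$. This bound and Lemma 6.2 let us replace products of diagrams by their disjoint unions. Exchangeability then gives
$$Q\big(\hat\Theta\,V_0(z)^TV_0(z')\big)\to\sum_{a,b,F}\lambda_a\lambda_b\kappa_F\,s^{(v(a)+v(b)+v(F)-2)/2}\,c_{(a*b)\sqcup F}.$$
If this limit is nonnegative for every $s$, then (8) follows as $s\to1$.

*Step 2: truncation.* The polynomial $u$ depends only on the projection of $z$ onto the span of a bounded number of vectors $B_a$. Let $z^\perp$ be the component of $z$ orthogonal to that span. Let $u_K$ be $u$ clipped to $[-K,K]$, and put $V(z)=z^\perp u_K(z)$.

The component of $V_0$ inside the span has bounded moments, so it changes $Q$ by $O(m^{-1/2})$. The other component is $z^\perp u(z)$. Since $u$ and $\hat\Theta$ have bounded moments, clipping changes $Q$ by an amount that tends to zero as $K\to\infty$, uniformly in $m$. So it suffices to treat $V$ for fixed $K$.

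*Step 3: convexity.* Condition on the examples in $I$. Then $z^\perp$ is independent of $u_K(z)$. Thus $V$ satisfies the hypothesis of Lemma 6.1, and its operator $\Pi$ is positive semidefinite with norm at most $K^2$. Average the first argument of the kernel over $J'=J\setminus\{N\}$, and use (4) as in (5). This yields
$$Q\big(\hat\Theta\,V(z)^TV(z')\big)=\frac{\sqrt N}{h\sqrt m}\,\mathbf E\Big[\hat\Theta\sum_{i\in J'}(\Pi\hat f)(z_i)\Big]+o(1).$$

Define
$$M(t)=\sup_f\Big[\sum_{i\in I}f(z_i)+\sum_{i\in J'}(f-t\Pi f)(z_i)\Big].$$
Inserting $\hat f$ shows that $t\sum_{i\in J'}(\Pi\hat f)(z_i)\ge M(0)-M(t)-1/N$.

For $t=K^{-2}$, the map $f\mapsto f-t\Pi f$ is a contraction of $L^2$. By Lemma 6.1 and Theorem 6.1, the conditional expectation of $M(0)-M(t)$ is at least $-o(\sqrt{hm})$, uniformly in the examples in $I$. Since $\hat\Theta\ge0$ has bounded mean and $h$ is proportional to $N$, the limit inferior of $Q$ is nonnegative. ∎

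### 6.4 Proof of Theorem 3.1

We first show that almost surely
$$\frac{\partial\Psi}{\partial\omega_{\mathsf e}}\ge\frac{\sqrt3}2\,|\nabla\Psi|.\tag9$$

Put $d_\tau=C_\tau^2/\operatorname{aut}\tau$, so that $|\nabla\Psi|^2=\sum_\tau d_\tau$. Let
$$\Gamma_{ab}=\frac{C_{a*b}}{\sqrt{\operatorname{aut}a\,\operatorname{aut}b}},$$
where automorphisms of rooted trees fix the root. Let $\ell(\tau)$ be the number of leaves of $\tau$. An ordered pair $(a,b)$ is a tree with a marked directed edge, so the orbit–stabilizer formula gives
$$|\Gamma|^2=\sum_\tau2e(\tau)\,d_\tau,\qquad(\Gamma^2)_{\bullet\bullet}=\sum_\tau\ell(\tau)\,d_\tau.$$
These sums are finite by (7). By Lemma 6.3, $\Gamma_{\bullet\bullet}=C_{\mathsf e}\ge0$ and $(\Gamma^2)_{\bullet\bullet}\le|\Gamma|\,C_{\mathsf e}$.

Only trees without a vertex of degree two contribute. For such a tree, summing degrees gives $2e\ge\ell+3(e+1-\ell)$, that is, $3\le2\ell-e$. Therefore
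$$3\sum_\tau d_\tau\le2(\Gamma^2)_{\bullet\bullet}-\tfrac12|\Gamma|^2\le2|\Gamma|\,C_{\mathsf e}-\tfrac12|\Gamma|^2\le2C_{\mathsf e}^2=4d_{\mathsf e}.$$
This proves (9).

Let $\mathbf u$ be the unit vector of the coordinate $\omega_{\mathsf e}$. Suppose first that $\Psi$ is smooth and depends on finitely many coordinates. By (9), it is nondecreasing in the direction $\theta\mathbf u-y$ whenever $|y|\le\sqrt3\,\theta/2$. Hence $\{\omega:\Psi(\omega+\theta\mathbf u)>t\}$ contains the $\sqrt3\,\theta/2$-neighborhood of $\{\Psi>t\}$. Gaussian isoperimetry gives
$$\mathbf{Pr}[\Psi(\omega+\theta\mathbf u)>t]\ge\Phi\Big(\Phi^{-1}\big(\mathbf{Pr}[\Psi>t]\big)+\tfrac{\sqrt3}2\theta\Big).$$

Condition (9) describes a convex cone. It is therefore preserved by conditioning on finitely many coordinates that include $\omega_{\mathsf e}$, and by Ornstein–Uhlenbeck smoothing. Approximation extends the last inequality to our $\Psi$ at all common continuity points $t$, and right continuity extends it to all $t$.

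It remains to identify the law of $T$ under the alternative. By invariance we may average the likelihood ratio over the direction of $\mu$. For $w$ uniform on the unit sphere and $r^2=O(m^{3/2})$, we have the standard expansion
$$\ln\mathbf Ee^{rw_1}=\frac{r^2}{2m}-\frac{r^4}{4m^3}+o(1).$$
Taking $r=|\mu|\,|\sum z_i|$ shows that the averaged likelihood ratio has logarithm $\theta U_{\mathsf e}/\sqrt2-\theta^2/2+o_P(1)$. By (6) and Le Cam's third lemma, $T-\mathbf E_0T\Rightarrow\Psi(\omega+\theta\mathbf u)$ under $\mathbf{Pr}_\mu$.

By Chebyshev's inequality, $t_\alpha-\mathbf E_0T$ is bounded, so we may assume that it converges to some $t$. Then $\mathbf{Pr}[\Psi\ge t]\ge\alpha$. The isoperimetric bound at $t-\varepsilon$ proves (1). If $\Psi$ has no atoms, the same argument works with $\varepsilon=0$. ∎

For window means $0$ and $2\mu$, the log likelihood ratio is $2\theta\omega'-2\theta^2+o_P(1)$, where $\omega'$ is the standardized edge statistic of the newer window. By the count in Lemma 6.2, $\omega'$ and the tree variables are jointly Gaussian in the limit. Its correlation is $1/2$ with $\omega_{\mathsf e}$ and zero with the others. The shift is thus again $\theta\mathbf u$.

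### 6.5 Proof of Theorem 3.2

We must exclude atoms. Take $V(z)=z$, so that $\Pi f=f_1^Tz$ is the linear part of $f$. Put
$$y=\hat f_1^TB_\bullet,\qquad g_m(t)=m^{-1/2}\,\mathbf E\sup_fX(f-t\Pi f).$$
The variable $\sup_f\sum_{i<N}(f-t\Pi f)(z_i)$ has variance $O(N)$, by Efron–Stein and $\mathbf E\|\sum z_iz_i^T\|_{\rm op}=O(N)$. Inserting $\hat f$ into this supremum and using Lemma 6.1 gives, for each fixed $t$,
$$t\,y\ge g_m(0)-g_m(t)-o_P(1).$$

By (5) and Lemma 6.2(b), $c_{\mathsf e\sqcup F}=\lim\mathbf E[y\,U_F]$. Suppose that $y\ge c-o_P(1)$ for some $c>0$. Testing against nonnegative polynomials gives $C_{\mathsf e}\ge c$ almost surely. Then $\Psi$ is strictly increasing in $\omega_{\mathsf e}$ and has no atoms. It remains to find $c$.

Write $X(f)=X^\perp(f)+f_1^T\mathbf g$, where $X^\perp(f)=X(f-\Pi f)$ is independent of the standard normal vector $\mathbf g$.

*Case (i).* The class has pseudo-dimension $O(m)$, and $\phi_1>0$. With $f_w(x)=\phi(w^Tx)$, define
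$$\mathcal G(\rho)=\lim m^{-1/2}\,\mathbf E\sup_w\big[X^\perp(f_w)+\rho\,w^T\mathbf g\big].$$
If the Hermite series of $\phi$ is truncated at degree $P$, the limit $\mathcal G_P$ is given by Theorem 6.2, since $|\mathbf g|/\sqrt m\to1$. By (2), the truncation error tends to zero as $P\to\infty$, uniformly in $m$ and $\rho$. So $\mathcal G=\lim\mathcal G_P$ exists.

All these functions are convex in $\rho$, and by Theorem 6.2 they are concave in $\rho^2$. Hence they are differentiable for $\rho>0$, and their derivatives converge. Set
$$L=\mathcal G'(\phi_1)/\phi_1.\tag{10}$$
If $\varphi_P$ is the minimizer at $\rho=\phi_1$, then $L=\lim\varphi_P(0)$. Since $\varphi_P$ is nonincreasing, $\mathcal G_P(\phi_1)\ge1/(2\varphi_P(0))$. Thus $L>0$.

Finally, $g_m(t)\to\mathcal G((1-t)\phi_1)$. Using small $t$ of both signs gives
$$y\to L\phi_1^2\quad\text{in probability}.\tag{11}$$

*Case (ii).* We show that $g_m(0)-g_m(1)$ stays bounded away from zero. Let $f^0$ maximize $X^\perp$ up to an error of 1. We may assume that $\mathbf E\|f^0\|$ converges.

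If the limit is zero, then (2) and Cauchy–Schwarz give $g_m(1)\to0$. Jensen's inequality gives $g_m(0)\ge\sup_f|f_1|-o(1)$, and this supremum is a positive constant.

Otherwise $\mathbf E|f^0_1|$ is bounded below. Let $R$ rotate $f_1^0$ towards $\mathbf g$ by the angle $\vartheta$. We have
$$X^\perp(f^0\circ R^{-1})\ge2X^\perp(f^0)-\sup_fX^\perp(f)-\big|X^\perp(f^0\circ R+f^0\circ R^{-1}-2f^0)\big|.$$
Bound the last term by (2), applied to the set of all such second differences. The linear coefficient of $f^0\circ R^{-1}$ is $Rf_1^0$, and $f^0$ is independent of $\mathbf g$. Hence
$$g_m(0)-g_m(1)\ge\sin\vartheta\ \mathbf E|f_1^0|-C\vartheta^{3/2}\sqrt{\ln(1/\vartheta)}-o(1).$$
A small fixed $\vartheta$ completes the proof. ∎

### 6.6 Proof of Theorem 3.3

Here $\hat f_p=\phi_p\hat w^{\otimes p}$, and (11) says that $\hat w^TB_\bullet\to L\phi_1$. Therefore $c_{\mathsf e}=L\phi_1^2$, and $c_{\mathsf e\sqcup F}=0$ for $F\ne\emptyset$.

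Any other tree $\tau$ has a vertex $v$ of degree $p\ge2$ with at least $p-1$ neighboring leaves. Remove $p-1$ of them to obtain $\tau'$. Apply (5) and Lemma 6.2(b) at $v$, in both $\tau\sqcup F$ and $\tau'\sqcup F$. This gives
$$c_{\tau\sqcup F}=\frac{\phi_p\,(L\phi_1)^{p-1}}{\phi_1}\,c_{\tau'\sqcup F}.$$
By induction, every disconnected forest has coefficient zero, and
$$c_\tau=L^{e(\tau)}\prod_{v\in\tau}\phi_{\deg v}.\tag{12}$$
So $\Psi$ is linear, with variance $\sum_\tau d_\tau$, where $d_\tau=c_\tau^2/\operatorname{aut}\tau$. The alternative shifts it by $\theta L\phi_1^2/\sqrt2$.

To sum the series, put $y_a=L^{v(a)}\prod_{v\in a}\phi_{\deg v}$ for each rooted tree $a$, counting the open edge in the degree of the root. The sums of $y_a^2/\operatorname{aut}a$ over trees of bounded depth are the iterates of $t\mapsto L^2\xi'(t)$ started at zero. They are bounded by (6), since $c_{a*b}=y_ay_b/L$. Thus they increase to the least fixed point $q$. Marking a vertex, or a directed edge, gives
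$$\sum_\tau v(\tau)\,d_\tau=\xi(q),\qquad\sum_\tau2e(\tau)\,d_\tau=q^2/L^2.$$
Since $v(\tau)-e(\tau)=1$, the variance is $\sigma^2$. This proves the limit law, and (9) gives $\eta\ge\sqrt3/2$.

For sharpness, consider the increasing odd polynomial
$$\phi^*(x)=x+\frac{\sqrt2}{6}(x^3-3x),\qquad\xi^*(t)=t+\frac{t^3}3.$$
The last sentence of Theorem 6.2 gives $L^2=1/2$. Then $q=1$, the series defined by (12) has $\sum_\tau d_\tau=1/3$, and $d_{\mathsf e}=1/4$.

Let $\phi^K$ be $\phi^*$ clipped to $[-K,K]$. Then $(1-\phi^K/K)/2$ is a loss as in (i). Rescaling does not affect efficiency, so we may compute with $\phi^K$.

As $K\to\infty$, the Hermite coefficients of $\phi^K$ converge to those of $\phi^*$. The inequality $1-t^p\le p(1-t)$ on $[-1,1]$ and Theorem 6.1 show that the two corresponding functions $\mathcal G$ differ by at most $\|(\phi^K-\phi^*)'\|$, which tends to zero. By convexity the constants $L$ converge as well. Fatou's lemma applied to (12) now gives
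$$\limsup_{K\to\infty}\eta^2\le\frac{1/4}{1/3}=\frac34.\qquad∎$$
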